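# High-Dimensional Decomposition of Discrete Data into a Markov Field and Unknown Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We study discrete data generated by a sparse Markov random field and corrupted by noise from a sparse independence model. The noise is unknown. It may be strong, asymmetric, different at every site, and dependent along a graph unrelated to the Markov graph. We show that the two components can be separated under combinatorial conditions on the Markov graph. These hold for large periodic lattices, for graphs of large girth and minimum degree three, and for random regular graphs of degree at least five. On such graphs, every pairwise field with invertible edge potentials is identifiable through every locally invertible noise channel. No genericity, incoherence or correlation decay is needed.

For bounded degrees, a polynomial-time method recovers the field, the channel on all pairs of sites, and the independence graph from $O(\log p)$ samples, where $p$ is the number of variables. It also finds the Markov graph in the tree-like cases and for ferromagnets on grids. The method uses the Markov property to build, from distant sites, a second measurement of a hidden variable with independent noise. On lattices, we prove that the sample size must grow faster than any polynomial in the degree of the independence graph.

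**Keywords:** Hidden Markov random fields, independence models, dependent noise, identifiability, sparsistency.

## 1. Introduction

Learning a graphical model from samples is a basic problem in high-dimensional statistics. For discrete models of bounded degree, logarithmically many clean samples suffice, however strong the interactions are (Bresler et al., 2008; Bresler, 2015; Klivans & Meka, 2017). Measurements are rarely clean, however, and their errors are often dependent.

Consider a network of sensors that report a discrete state of their environment. The true states interact locally and are well described by a Markov model. The errors have a structure of their own, since sensors that share a power line or a relay fail together. Sensors that share nothing fail independently, so the errors are described by marginal independence. The reports satisfy neither kind of sparsity, and a correlation between two of them may come from either source.

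Janzamin & Anandkumar (2012; 2014) introduced the Gaussian version of this problem, in which the covariance is the sum of a sparse matrix and the inverse of a sparse matrix. They recover both terms when the residual is supported on the largest Markov edges, has prescribed signs, and incoherence conditions hold. They leave discrete models as an open direction. There the difficulty is different: the Markov property is not a constraint on second moments, and the noise need not be additive.

In this paper, we give identifiability and learning guarantees for the discrete problem with no relation imposed between the two graphs.

### Summary of Contributions

We make three contributions. First, we prove that the decomposition is unique for all invertible potentials and channels, under conditions that involve only the Markov graph (Theorem 1). Second, we give a polynomial-time estimator with error $O(\sqrt{\log p/n})$ in both domains (Theorem 2). Third, we show that the range of the noise has an unavoidable exponential cost on lattices (Theorem 3). The results cover Ising and Potts models at any positive temperature, including critical and frustrated ones.

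Earlier guarantees typically need noise that is small, known, or independent across sites. Bresler et al. (2008) tolerate small noise. Goel et al. (2019) learn Ising models under flips with known rates, and note an extension to flips of fixed blocks. Unknown independent noise has been treated on trees (Katiyar et al., 2020; Casanellas et al., 2021), on chains (Gassiat et al., 2020), and for Gaussian models up to their block structure (Zahin et al., 2022). Anandkumar & Valluvan (2013) learn latent models on graphs of large girth under correlation decay.

The standard way to identify an unknown channel uses three conditionally independent views of a hidden variable (Kruskal, 1977; Chang, 1996; Allman et al., 2009; Anandkumar et al., 2012). Here, loops and dependent noise both remove such views. We instead move a function of a hidden variable across the graph, one edge at a time, until it no longer shares noise with the original site. Multiplying the moved function by an observation at that site reveals how hidden functions multiply, and this determines the channel.

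Several ingredients have precedents. The moved function resembles the bridge functions of Miao et al. (2018). Our graph conditions adapt zero forcing (AIM Work Group, 2008) and stopping sets of codes (Di et al., 2002). The lower bound uses the exchange of disagreement clusters (van den Berg, 1993).

## 2. Background and Problem Statement

**Notation:** Let $V=\{1,\dots,p\}$ and $[q]=\{1,\dots,q\}$, with $q\ge2$. For $A\subseteq V$, let $\mathcal F_A$ be the space of real functions on $[q]^V$ that depend only on the coordinates in $A$. For $x\in[q]^A$, the indicator of $x$ is $\mathbf 1_x\in\mathcal F_A$. We write $\|\cdot\|$ for the supremum norm and the operator norm it induces. In subscripts, $i$ stands for $\{i\}$.

### 2.1. Discrete Markov and Independence Models

The *Markov graph* $G_M$ has degree at most $d\ge2$. Let $N(i)$ be the set of neighbors of $i$, and call $N[i]=N(i)\cup\{i\}$ the *star* of $i$. Put $N[W]=\bigcup_{w\in W}N[w]$ and $\partial W=N[W]\setminus W$. The hidden field has law
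$$\mathbb P(X=x)\propto\prod_i\psi_i(x_i)\prod_{ij\in G_M}\psi_{ij}(x_i,x_j),\qquad \psi_{ji}=\psi_{ij}^{\top}.\tag{1}$$
Let $E_Wf=\mathbb E[f(X)\mid X_{V\setminus W}]$, viewed as a function on $[q]^V$. Then $\|E_W\|\le1$. For $W\subseteq W'$ and $g\in\mathcal F_{V\setminus W}$,
$$E_W\mathcal F_A\subseteq\mathcal F_{(A\cup\partial W)\setminus W},\qquad E_{W'}E_W=E_{W'},\qquad E_W(gf)=g\,E_Wf.\tag{2}$$

The noise is a family of random maps $Z_i:[q]\to[q]$, independent of $X$. We observe
$$Y_i=Z_i(X_i),\qquad i\in V.\tag{3}$$
Additive noise modulo $q$ is a special case, and so are unequal rates of false positives and false negatives.

The *independence graph* $G_R$ has degree at most $s$. Let $N_R[A]$ consist of $A$ and its neighbors in $G_R$. We require $Z_A$ and $Z_B$ to be independent whenever $B\cap N_R[A]=\emptyset$, as in Drton & Richardson (2008).

The *channel* is the operator $TF(x)=\mathbb E[F(Y)\mid X=x]$. It maps $\mathcal F_A$ to itself, and its restriction $T_A$ is the stochastic matrix $\mathbb P(Y_A=y\mid X_A=x)$. The independence model gives
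$$T(FF')=TF\cdot TF'\qquad\text{for }F\in\mathcal F_A,\ F'\in\mathcal F_B,\ B\cap N_R[A]=\emptyset.\tag{4}$$

### 2.2. Problem Statement

Let $\mathcal S$ consist of all sets of one or two vertices and all nonempty subsets of the sets $N(i)$. The names of the hidden states cannot be observed, which leads to the following notion.

**Definition 1** (Equivalence). *Two models are equivalent if, after permuting the hidden states at each vertex, they have the same law of $X$ and the same $T_S$ for every $S\in\mathcal S$.*

**Decomposition Problem:** When does the law of $Y$ determine the model up to equivalence?

**Estimation Problem:** From $n$ independent copies of $Y$, estimate both graphs, the channels $T_S$, and the conditional laws $P_i(a\mid x)=\mathbb P(X_i=a\mid X_{N(i)}=x)$. These conditional laws determine the law of $X$.

## 3. Analysis under Exact Statistics

### 3.1. Assumptions under Exact Statistics

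Set $m=2d(s+1)^2$ and $k=6m$.

**Definition 2** (Stopping sets). *Let $U(W)$ be the set of vertices that lie in exactly one of the stars $N[w]$, $w\in W$. We call $W$ a stopping set of $A$ if $1\le|W|\le k$ and $U(W)\subseteq A$.*

**Definition 3** (Screens). *For $j\in N(c)$, the move $(c,j)$ replaces a set $A$ by $(A\cup N[c])\setminus\{j\}$. Its center is $c$. For $l\in S$, a set $D$ is a screen for $(S,l)$ if*

- *$D$ is obtained from $S$ by at most $2s+1$ moves, none centered at $l$, and*
- *no stopping set of $S\cup D$ contains $l$.*

On a grid, a screen is obtained by pushing $S$ to the right, with $l$ a leftmost point of $S$. We impose the following conditions.

**(A.0)** The potentials are positive, and each matrix $\psi_{ij}$ is invertible.

**(A.1)** $T_A$ is invertible whenever $|A|\le dk$.

**(A.2)** No $S\in\mathcal S$ has a stopping set.

**(A.3)** Each $S\in\mathcal S$ has a vertex $l$ such that, for every $Q\ni l$ with $|Q|\le2s+1$, some screen for $(S,l)$ is disjoint from $Q$.

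When the Markov graph is not given, we also use the next condition.

**(A.4)** One of the following holds.

- (a) Every $W$ with $2\le|W|\le k+1$ satisfies $|U(W)\setminus W|>\max_{w\in W}\deg w$. Moreover, for every $i$ and $j\in N(i)$, some $j'\in N(i)$ has $N[j]\cap N[j']=\{i\}$.
- (b) $X$ is a ferromagnetic Ising model with arbitrary external fields. Its graph is isomorphic to a nearest-neighbor torus of dimension $\nu\ge2$ and side at least $10(d+1)k$, and $d=2\nu$.

For Ising and Potts models, (A.0) says only that the couplings are nonzero. Condition (A.1) says that the noise loses no local distributional information. Section 5 verifies the graph conditions for the families in the abstract.

**Remark:** Some graph condition at a scale growing with $s$ is necessary. Take a connected zero-field ferromagnet in which a set $A$ with $|A|\le s+1$ has a single outside neighbor $c$. Then $\xi=(X_cX_i)_{i\in A}$ is independent of $X_{V\setminus A}$. Let the noise multiply $X_A$ by the corresponding vector $\xi'$ of a different connected ferromagnet on $A\cup\{c\}$. The law of $Y$ is symmetric in $\xi$ and $\xi'$, so even the graph on $A$ is not determined.

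### 3.2. Formulation of the Optimization Program

For a function $F$ of a few coordinates, define
$$\rho(F)=\min_{|O|\le2m}\ \max_{\substack{B\cap O=\emptyset\\|B|\le dk}}\ \max_{\substack{h\in\mathcal F_B\\\|h\|\le1}}\big|\mathbb E[F(Y)h(Y)]\big|.\tag{5}$$
This measures how strongly $F(Y)$ correlates with the other observations once a small set $O$ is omitted. It involves neither graph. By Lemma 3, it detects hidden relations of the form $E_WTF=0$.

Our target is the product
$$g\star F=T^{-1}(Tg\cdot TF),\qquad g\in\mathcal F_l,\quad F\in\mathcal F_S,\quad l\in S.$$
This is multiplication of hidden functions, written in observed coordinates. Its minimal nonzero idempotents in $\mathcal F_l$ are the functions $T^{-1}\mathbf 1_a$. Their $\star$-products over $S$ are the functions $T^{-1}\mathbf 1_x$. Thus $\star$ determines the channel.

If $g$ and $F$ share no noise, then $g\star F=gF$ by (4). In general, we first replace $F$ by a stand-in $F'$ on a screen $D$:
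$$\text{find }F'\in\mathcal F_D,\ F''\in\mathcal F_S\quad\text{with}\quad\rho(F-F')=0,\quad\rho(F''-gF')=0.\tag{6}$$
When $D$ avoids $N_R[l]$, these equations force $F''=g\star F$. We do not know $N_R[l]$, so the algorithm in Section 4.1 compares the answers from different screens.

### 3.3. Guarantees and Main Results

All proofs are in the appendices.

**Theorem 1** (Uniqueness of Decomposition). *Consider two models that satisfy (A.0)–(A.3) with the same $q,d,s$. Suppose that they have the same Markov graph, or that both satisfy (A.4). If their marginals of $Y$ agree on all sets of at most $(d+1)k$ vertices, then their Markov graphs coincide and the models are equivalent.*

The two independence graphs are arbitrary, and no exceptional set of parameters is excluded.

## 4. Sample Analysis of the Algorithm

### 4.1. Optimization Program

Let $\hat\rho$ be (5) with the empirical expectation, and fix parameters $\gamma,\lambda>0$. Ties are broken by a fixed rule.

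**Step 1: Markov graph** (omitted if $G_M$ is given). Examine the nonempty sets $A$ with $|A|\le d+1$ in order of size. Accept $A$ if both of the following hold:

- Some $F\in\mathcal F_A$ has $\|F\|=1$ and $\hat\rho(F)\le\gamma$.
- Every nonempty family of at most $k$ accepted sets, each smaller than $A$, covers some vertex outside $A$ exactly once.

In each accepted set $A$, find the vertex $v$ such that every pair $\{u,v\}\subseteq A$ lies in at least two accepted sets. Join $v$ to the rest of $A$. This gives $\widehat G_M$.

**Step 2: Products.** For each $S\in\mathcal S$, choose $l$ as in (A.3). For indicators $g=\mathbf 1_a\in\mathcal F_l$ and $F=\mathbf 1_y\in\mathcal F_S$, and for each screen $D$, solve
$$\min_{F'\in\mathcal F_D,\ F''\in\mathcal F_S}\ \hat\rho(F-F')+\hat\rho(F''-gF')+\gamma\big(\|F'\|+\|F''\|\big).\tag{7}$$
Denote the resulting $F''$ by $F''_D$. Among the sets $Q\ni l$ with $|Q|\le s+1$, choose one for which $\{F''_D:D\cap Q=\emptyset\}$ has the smallest diameter. Let $g\mathbin{\hat\star}F$ be any member of this collection, and extend $\hat\star$ bilinearly.

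**Step 3: Channels.** For each vertex $l$, let $\widehat T_l$ minimize
$$\max_{a,b\in[q]}\big\|\widehat T_l(\mathbf 1_a\mathbin{\hat\star}\mathbf 1_b)-\widehat T_l\mathbf 1_a\cdot\widehat T_l\mathbf 1_b\big\|\tag{8}$$
over stochastic matrices with $\|\widehat T_l^{-1}\|\le2\Lambda$ whose entries are multiples of $1/\lceil1/\gamma\rceil$. Here $\Lambda$ is the bound in (A.5) below. Set $\hat e_{l,a}=\widehat T_l^{-1}\mathbf 1_a$.

For larger $S$, with its chosen vertex $l$, define recursively
$$\hat e_{S,x}=\hat e_{l,x_l}\mathbin{\hat\star}\hat e_{S\setminus l,\,x_{S\setminus l}},\qquad x\in[q]^S.$$
Let $\widehat T_S$ be the inverse of the linear map $\mathbf 1_x\mapsto\hat e_{S,x}$.

**Step 4: Field and independence graph.** For each $i$ and $a$, solve
$$\min_{F\in\mathcal F_{N(i)}}\ \hat\rho(\hat e_{i,a}-F)+\gamma\|F\|,\tag{9}$$
and set $\widehat P_i(a\mid\cdot)=\widehat T_{N(i)}F$. Put $uv$ in $\widehat G_R$ if $\|\widehat T_{\{u,v\}}-\widehat T_u\otimes\widehat T_v\|>\lambda$.

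Once the omitted sets $O$ are fixed, (7) and (9) are linear programs of size $(pq)^{O(dk)}$. So is the test in Step 1, after also fixing a point where $F=1$. The remaining searches are over vertex sets of size $O(k)$ and a grid of $O(1+1/\gamma)^{q^2}$ points.

### 4.2. Assumptions under Sample Statistics

The only addition is a quantitative form of (A.0) and (A.1).

**(A.5)** For a given $\Lambda\ge q$, all potentials take values in $[1/\Lambda,1]$, and $\|\psi_{ij}^{-1}\|\le\Lambda$ for both orientations of every edge. Also, $\|T_A^{-1}\|\le\Lambda^{|A|}$ whenever $|A|\le dk$.

This allows strong noise. Suppose that unknown clusters of binary sites are flipped independently, each with probability at most $1/2-\eta$, and that each site lies in at most $b$ clusters. Expanding in characters gives $\|T_A^{-1}\|\le(1+(2\eta)^{-b})^{|A|}$.

### 4.3. Guarantees and Main Results

**Theorem 2.** *Assume (A.0)–(A.3) and (A.5). Assume also that $G_M$ is given or that (A.4) holds. There are constants $C_1,C_2,C_3\le\Lambda^{\operatorname{poly}(d,s)}$, depending only on $d,s,\Lambda$, with the following property. Set $\gamma=C_1\sqrt{\log p/n}$ and $\lambda=C_2\gamma$. If*
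$$n\ge C_3\log p,$$
*then with probability at least $1-1/p$:*

*a) $\widehat G_M=G_M$.*

*b) After permuting the hidden states at each vertex,*
$$\max_{i,a,x}|\widehat P_i(a\mid x)-P_i(a\mid x)|\le\lambda,\qquad\max_{S\in\mathcal S}\|\widehat T_S-T_S\|\le\lambda.$$

*c) $\widehat G_R\subseteq G_R$. If every edge of $G_R$ has $\|T_{\{u,v\}}-T_u\otimes T_v\|>2\lambda$, then $\widehat G_R=G_R$.*

*For fixed $d,s,\Lambda$, the running time is polynomial in $p$ and $n$.*

**Remark 1 (Potentials):** The log-potentials, normalized to vanish at a reference state, are log-odds ratios of the $P_i$. They are therefore also estimated within $O(\sqrt{\log p/n})$.

**Remark 2 (Comparison with the Gaussian decomposition):** Janzamin & Anandkumar (2012) have the same dependence on $p$ and $n$, with $G_R\subseteq G_M$ and a sample size polynomial in $d$. Our constants are exponential in the degrees. For unrestricted noise, a polynomial dependence is impossible, even when both graphs are given.

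**Theorem 3.** *Fix $\nu\ge2$. There is $\Lambda=\Lambda(\nu)$ such that the following holds for all $r\ge2$ and $s\ge(2r+1)^\nu$. Every large enough nearest-neighbor torus of dimension $\nu$ carries two ferromagnetic models satisfying (A.0)–(A.5), with the same two graphs, whose couplings on one edge are $1$ and $2$. Any test that tells them apart with both error probabilities at most $1/3$ needs $n\ge2^r/12$ samples.*

Thus $\exp(\Omega(s^{1/\nu}))$ samples are necessary.

## 5. Examples

The *cycle rank* of a connected graph is its number of edges minus its number of vertices plus one.

**Proposition 1.**

*a) Suppose that, for some integer $t\ge0$, $G_M$ has minimum degree at least $2t+3$, and every connected subgraph on at most $2(d+1)(k+1)$ vertices has cycle rank at most $t$. Then (A.2), (A.3) and (A.4)(a) hold.*

*b) Let $K=-K\subseteq\{-r,\dots,r\}^\nu$ contain $0$ and not lie on a line. Let $G_M$ be the graph on $\mathbb Z_L^\nu$ with stars $i+K$, where $L\ge10(d+1)rk$. Then (A.2) and (A.3) hold.*

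The case $t=0$ of part a) covers all graphs of large girth and minimum degree three. The case $t=1$ covers random $d$-regular graphs with $d\ge5$. Indeed, for each fixed size, with probability tending to one they have no subgraph of at most that size with more edges than vertices (Wormald, 1999). In both cases, both graphs may be unknown.

Part b) covers the square, triangular, eight-neighbor and cubic lattices. There our theorems hold for all invertible potentials if the lattice is given, as it is for images. Under (A.4)(b), it need not be given.

## 6. Conclusion

A discrete Markov field can be separated from unknown, locally dependent noise on lattices and on locally tree-like graphs, with logarithmically many samples and at any temperature. Our graph conditions are sufficient, and we do not have an exact characterization. We also leave open the recovery of an unlabeled lattice under general potentials, and whether the exponent of the running time can be made independent of the degrees.

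## Appendix A. Three Lemmas

In Appendices A and B we assume (A.5). The letter $C$ denotes a quantity at most $\Lambda^{\operatorname{poly}(d,s)}$, which may change from line to line. Conditional on all other sites, each state has probability at least $\Lambda^{-d-2}$. This remains true after deleting edges and, by averaging, when conditioning on fewer sites.

**Lemma 1** (Peeling). *Let $A\subseteq V$ and $|W_0|\le k$. There is $W\subseteq W_0$ such that*
$$\|E_Wf\|\le C\|E_{W_0}f\|\qquad\text{for all }f\in\mathcal F_A,$$
*and $W$ is either empty or a stopping set of $A$ whose connected components all meet $A$.*

*Proof.* Start from $W=W_0$. By (2), deleting a component of $W$ that misses $A$ does not change $E_Wf$.

Suppose that all components meet $A$, and that there is $v\in U(W)\setminus A$. If $v$ were in $W$, it would be a component by itself. So $v\notin W$, and $v$ has exactly one neighbor $w\in W$. By (2), the function $h=E_{W\setminus w}f$ does not depend on $x_v$.

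Fix the coordinates outside $W\cup\{v\}$, so that $h$ is a function of $x_w$ alone. Given $X_{V\setminus W}$, the law of $X_w$ is proportional to $\psi_{vw}(x_v,a)\pi(a)$, where $\pi$ is its conditional law with the edge $vw$ deleted. The vector $\pi$ does not depend on $x_v$, and the normalizing sum is at most one. Since $E_Wf=E_Wh$,
$$\Big|\sum_a\psi_{vw}(x_v,a)\pi(a)h(a)\Big|\le\|E_Wf\|\qquad\text{for every }x_v.$$
Inverting $\psi_{vw}$ gives $\|h\|\le\Lambda^{d+3}\|E_Wf\|$. Delete $w$ and repeat. The process stops after at most $k$ deletions. ∎

Together with (A.2), this gives
$$\|f\|\le C\|E_Wf\|\qquad\text{for }S\in\mathcal S,\ f\in\mathcal F_S,\ |W|\le k.\tag{10}$$

**Lemma 2** (Moving a function). *Let $D$ be obtained from $S$ by at most $2s+1$ moves, and let $W$ be the set of their centers. For each $f\in\mathcal F_S$, there is $f'\in\mathcal F_D$ with $E_W(f-f')=0$ and $\|f'\|\le C\|f\|$.*

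*Proof.* Consider one move $(c,j)$ and $f\in\mathcal F_A$. Fix all coordinates other than $c$ and $j$. Let $\pi$ be the conditional law of $X_c$ with the edge $cj$ deleted. Define $f'$ by the $q$ equations
$$\sum_a\psi_{jc}(b,a)\pi(a)f'(a)=\sum_a\psi_{jc}(b,a)\pi(a)f(x_c=a,x_j=b),\qquad b\in[q].$$
The solution is unique, lies in $\mathcal F_{(A\cup N[c])\setminus j}$, and satisfies $\|f'\|\le\Lambda^{d+3}\|f\|$. The equations say that $E_c(f-f')=0$. Iterate, using $E_WE_c=E_W$. ∎

Let $\delta$ be the largest $\ell_1$ error of an empirical marginal of $Y$ on at most $(d+1)k$ vertices.

**Lemma 3** (Observing hidden relations). *Let $F\in\mathcal F_A$, where $|A|\le2d(s+1)$.*

*a) If $E_WTF=0$ for some $|W|\le m$, then $\hat\rho(F)\le\delta\|F\|$.*

*b) There is a set $W$ with $|W|\le3m$ and*
$$\|E_WTF\|\le C\big(\hat\rho(F)+\delta\|F\|\big).$$
*It is either empty or a stopping set of $A$ whose components all meet $A$.*

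*Proof.* Note that $|N_R[A]|\le m$.

a) Take $O=N_R[A]\cup W$. If $h\in\mathcal F_B$ and $B\cap O=\emptyset$, then (4) and (2) give
$$\mathbb E[F(Y)h(Y)]=\mathbb E[TF(X)\,Th(X)]=0.$$
The empirical expectation differs from this by at most $\delta\|F\|\|h\|$.

b) Let $O$ attain the minimum in $\hat\rho(F)$. Put $W_0=O\cup N_R[A]$ and $B=\partial W_0$. Then $|W_0|\le3m$ and $|B|\le dk$. Since $A\subseteq W_0$, the function $u=E_{W_0}TF$ lies in $\mathcal F_B$. For $x\in[q]^B$, take $h=T_B^{-1}\mathbf 1_x$. By (4),
$$\mathbb P(X_B=x)\,|u(x)|=\big|\mathbb E[F(Y)h(Y)]\big|\le\Lambda^{|B|}\big(\hat\rho(F)+\delta\|F\|\big).$$
We have $\mathbb P(X_B=x)\ge1/C$, so Lemma 1 completes the proof. ∎

## Appendix B. Proofs of Theorems 1 and 2

We first analyze the algorithm deterministically, assuming $\delta\le\gamma$ and $0<\gamma\le1/C$ for a large enough $C$.

### B.1. The Markov graph

Every star passes the first test. Indeed, $f=\mathbf 1_a-E_i\mathbf 1_a$, with the indicator taken at $i$, is a nonzero element of $\mathcal F_{N[i]}$ with $E_if=0$. Apply Lemma 3a) to $T^{-1}f/\|T^{-1}f\|$.

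Conversely, suppose that $A$ passes the first test with the function $F$, and put $f=TF$. Then $\|f\|\ge\Lambda^{-d-1}$, while Lemma 3b) gives
$$\|E_Wf\|\le C\gamma.\tag{11}$$
So $W$ is nonempty. It is therefore a stopping set of $A$ whose components all meet $A$.

*Under (A.4)(a).* We show by induction on size that exactly the stars are accepted.

Suppose that $N[i]$ fails the second test. Then $U(W')\subseteq N[i]$ for some nonempty $W'\not\ni i$ with $|W'|\le k$. The set $W''=W'\cup\{i\}$ has $U(W'')\setminus W''\subseteq N(i)$, which contradicts (A.4)(a).

Now let $A$ pass the first test without being a star, and take $W$ from (11). If $W=\{w\}$, then $N[w]\subsetneq A$. If $|W|\ge2$, then, because $A$ meets $W$,
$$|A|\ge|U(W)\setminus W|+1>\max_{w\in W}|N[w]|.$$
In both cases the stars of $W$ are smaller than $A$, so $A$ fails the second test.

*Under (A.4)(b).* We show that only stars pass the first test. All stars have the same size, so the second test is then vacuous. As explained in Appendix C.2, we may work in $\mathbb Z^\nu$.

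In each of the $2\nu$ coordinate directions, take one step outward from an extreme point of $W$. This gives $2\nu$ distinct vertices of $U(W)\setminus W$, which we call tips. Since $|A|\le2\nu+1$, the set $A$ consists of the tips and one vertex $w\in W$. Hence $W$ is connected. If $W=\{w\}$, then $A$ is a star.

Otherwise, $W$ meets two different lines parallel to some coordinate vector $e$. On each line, step beyond the last point of $W$ in direction $e$. The two resulting vertices of $\partial W$ can leave the bounding box of $W$ only in direction $e$, so at most one is a tip. Thus there is $v\in\partial W\setminus A$.

We claim that changing $x_v$ from $-1$ to $+1$ raises $E_Wx_w$ by at least $1/C$. The change tilts the conditional law on $W$ by the increasing function
$$\tau=\prod_{u\in N(v)\cap W}\frac{\psi_{vu}(+1,X_u)}{\psi_{vu}(-1,X_u)},$$
so the increase equals $\operatorname{Cov}(X_w,\tau)/\mathbb E\tau$.

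We use the FKG inequality for ferromagnets (Friedli & Velenik, 2017, Chapter 3). Increasing functions have nonnegative covariance, and their conditional means increase with the conditioned spins. Take a shortest path in $W$ from $w$ to $N(v)$. By the law of total covariance, $\operatorname{Cov}(X_w,\tau)$ is at least the mean conditional covariance given the spins off this path.

Under that conditioning, the path is a two-state Markov chain with at most $k$ vertices. By (A.5), its transition determinants are at least $\Lambda^{-O(d)}$. The function $\tau$ depends only on its last spin, and increases by at least $\Lambda^{-O(d)}$ with that spin. So the conditional covariance is at least $\Lambda^{-O(dk)}$. Since $\mathbb E\tau\le\Lambda^d$, the claim follows.

Write $f=f_0+f_1x_w$ with $f_0,f_1\in\mathcal F_{A\setminus w}$. Then $E_Wf=f_0+f_1E_Wx_w$. Comparing the two values of $x_v$ in (11) gives $\|f_1\|\le C\gamma$, and then $\|f_0\|\le C\gamma$. This contradicts $\|f\|\ge\Lambda^{-d-1}$.

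*Centers.* The second requirement of (A.4)(a) also holds under (A.4)(b), with $j'=2i-j$. It implies that distinct vertices have distinct stars. A pair $\{u,v\}$ lies in exactly $|N[u]\cap N[v]|$ stars. This number is at least two for an edge, and equals one for the pair $\{j,j'\}$. So Step 1 selects the center of each star, and $\widehat G_M=G_M$.

### B.2. The products

Fix $S,l,g,F$ as in Step 2. Let $D$ be a screen disjoint from $N_R[l]$, and let $W\not\ni l$ be the set of centers of its moves. We have $|S\cup D|\le d+(2s+1)d=2d(s+1)$, so Lemma 3 applies to $S\cup D$.

Lemma 2 gives $f'\in\mathcal F_D$ with $E_W(TF-f')=0$ and $\|f'\|\le C$. Put $F'_*=T^{-1}f'$ and $F''_*=g\star F$. By (4),
$$T(F''_*-gF'_*)=Tg\cdot(TF-f').$$
Since $l\notin W$, this function is also annihilated by $E_W$. By Lemma 3a), the objective (7) is at most $C\gamma$ at $(F'_*,F''_*)$.

Every minimizer $(F',F'')$ therefore has norms at most $C$, and both of its $\hat\rho$ terms are at most $C\gamma$. Lemma 3b) and (4) give sets $W_1,W_2$, each of size at most $3m$, with
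$$\|E_{W_1}(TF-TF')\|\le C\gamma,\qquad\|E_{W_2}(TF''-Tg\cdot TF')\|\le C\gamma.$$
The set $W_1$ is empty or a stopping set of $S\cup D$. Because $D$ is a screen, $l\notin W_1$. We may therefore multiply by $Tg$ inside the first conditional expectation. Applying $E_{W_1\cup W_2}$ to both expressions and subtracting, we obtain
$$\|E_{W_1\cup W_2}(TF''-Tg\cdot TF)\|\le C\gamma.$$
The function in parentheses lies in $\mathcal F_S$, and $|W_1\cup W_2|\le k$. By (10) and (A.5),
$$\|F''_D-g\star F\|\le C\gamma.\tag{12}$$

The choice $Q=N_R[l]$ thus has diameter at most $2C\gamma$, and so does the selected set $\widehat Q$. By (A.3), some screen avoids $\widehat Q\cup N_R[l]$. Its answer belongs to the selected collection and satisfies (12). Hence the output is within $3C\gamma$ of $g\star F$. By bilinearity,
$$\|g\mathbin{\hat\star}F-g\star F\|\le C\gamma\|g\|\|F\|\qquad\text{for all }g\in\mathcal F_l,\ F\in\mathcal F_S.\tag{13}$$

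### B.3. The channels

Rounding $T_l$ to the grid gives a feasible matrix, and by (13) its value in (8) is at most $C\gamma$. So the minimizer satisfies
$$\|\widehat T_l(g\star F)-\widehat T_lg\cdot\widehat T_lF\|\le C\gamma\|g\|\|F\|\qquad\text{for }g,F\in\mathcal F_l.$$
Take $g=F=T_l^{-1}\mathbf 1_a$, so that $g\star F=g$. Then every entry $z$ of $\Phi=\widehat T_lT_l^{-1}$ has $|z-z^2|\le C\gamma$. Thus $\Phi$ is within $C\gamma$ of a zero–one matrix $\Phi_0$.

The rows of $\Phi$ sum to one, so $\Phi_0$ has a single one in each row. It is invertible, because $\|\Phi^{-1}\|\le2\Lambda$. Hence $\Phi_0$ is a permutation matrix. After relabeling the hidden states at $l$, we have $\|\widehat T_l-T_l\|\le C\gamma$.

The functions $e_{S,x}=T_S^{-1}\mathbf 1_x$ have norm at most $C$ and satisfy
$$e_{S,x}=e_{l,x_l}\star e_{S\setminus l,\,x_{S\setminus l}}.$$
Applying (13) at most $d$ times gives $\|\hat e_{S,x}-e_{S,x}\|\le C\gamma$. The map $\mathbf 1_x\mapsto\hat e_{S,x}$ is therefore within $C\gamma$ of $T_S^{-1}$. Since $\|T_S\|=1$, this map is invertible and $\|\widehat T_S-T_S\|\le C\gamma$.

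### B.4. The field and the independence graph

Let $F_*=T_{N(i)}^{-1}P_i(a\mid\cdot)$. Then $E_iT(e_{i,a}-F_*)=0$. The function $\hat\rho$ is $1$-Lipschitz in the supremum norm, so Lemma 3a) shows that (9) is at most $C\gamma$ at $F_*$.

A minimizer $F$ thus has $\|F\|\le C$ and $\hat\rho(e_{i,a}-F)\le C\gamma$. Lemma 3b) gives $\|E_WT(e_{i,a}-F)\|\le C\gamma$ for some $|W|\le3m$. Consequently,
$$\|E_{W\cup\{i\}}(TF_*-TF)\|\le C\gamma.$$
By (10) and B.3, $\|\widehat P_i(a\mid\cdot)-P_i(a\mid\cdot)\|\le C\gamma$.

Finally, $\|T_{\{u,v\}}-T_u\otimes T_v\|$ is estimated within $C\gamma$, and by (4) it vanishes when $uv\notin G_R$.

### B.5. Completion of the proofs

*Proof of Theorem 2.* The marginals that define $\delta$ have $(pq)^{O(dk)}$ cells in total, and each has at most $q^{(d+1)k}$ cells. Hoeffding's inequality and a union bound give $\delta\le C_1\sqrt{\log p/n}=\gamma$ with probability at least $1-1/p$. Choose $C_3$ so that $\gamma$ is small enough for B.1–B.4. Choose $C_2$ larger than the error constants there. ∎

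*Proof of Theorem 1.* After rescaling the potentials, both models satisfy (A.5) for some common $\Lambda$. Run the algorithm on their common exact marginals, so that $\delta=0$. For each small $\gamma>0$, it has a single output. By B.1–B.4, this output has the Markov graph of both models and is within $C\gamma$ of each, up to relabeling. There are finitely many relabelings. Letting $\gamma\to0$, one of them makes all the $P_i$ and $T_S$ agree. The $P_i$ determine the positive law of $X$. ∎

## Appendix C. Proof of Proposition 1

### C.1. Locally tree-like graphs

Let $\Gamma$ be an induced subgraph that contains $N[v]$ and has at most $2(d+1)(k+1)$ vertices. A *free branch* at $v$ is a component of $\Gamma-v$ that is a tree and is joined to $v$ by exactly one edge. Its root is the neighbor of $v$ in it.

There are at least three free branches at $v$. Indeed, any other component joined to $v$ by $e\ge1$ edges contributes at least $\max(1,e-1)\ge e/2$ to the cycle rank. So at most $2t$ edges at $v$ lead to such components.

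*Condition (A.4)(a).* Consider the graph formed by all edges that meet $W$. Let one of its components contain $W_0\subseteq W$ and have $u$ leaves. These leaves lie in $U(W)\setminus W$. Summing degree minus two over this component gives
$$u\ge\sum_{w\in W_0}(\deg w-2)+2-2t\ge3.$$
Take the component containing a vertex $w_0\in W$ of largest degree. If $|W_0|\ge2$, then $u\ge\deg w_0+1$. Otherwise $u=\deg w_0$, and another component supplies further leaves. This proves the first requirement.

For the second, let $\Gamma$ be the ball of radius two around $i$. Take $j'$ to be the root of a free branch at $i$ that does not contain $j$.

*Condition (A.2).* We have $|U(W)|\ge4$ whenever $1\le|W|\le k$, so pairs have no stopping sets. Suppose that $U(W)\subseteq N(i)$. Then $W\ne\{i\}$, and $W\cup\{i\}$ violates (A.4)(a).

*Condition (A.3).* Every $S\in\mathcal S$ lies in a set $N[i]\cup\{v\}$ and contains some $l\in N(i)$. Given $Q\ni l$, start a list with $l$, then $i$, then the rest of $N(i)$, then $v$, omitting repeats. Make the move $(i,l)$, and go through the rest of the list in order.

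We maintain the property that every listed vertex other than $l,i,v$ has an earlier neighbor other than $l$. It follows that each initial segment of the list induces at most two components.

Suppose that the current vertex $j$ lies in $Q$, and let $I$ be the set of earlier vertices. Let $\Gamma$ consist of $I$ and the ball of radius two around $j$. Some free branch at $j$ misses $I$, so its root $c$ satisfies $N[c]\cap I=\emptyset$. Make the move $(c,j)$. Append $c$ and then its neighbors to the list, omitting repeats. This preserves the stated property.

Removed vertices never return, so there are at most $|Q|$ moves. None is centered at $l$. If $\Omega$ is the set of all listed vertices, the final set $D$ lies in $\Omega\setminus Q$. Also, $|\Omega|\le k$, and $\Omega\setminus\{l\}$ induces at most two components.

Now let $W\ni l$ with $|W|\le k$, and let $\Gamma$ be induced by $\Omega\cup N[W]$. Some free branch at $l$ misses $\Omega$. Together with $l$, it forms a tree rooted at $l$. Choose a deepest vertex $w$ of $W$ in this tree. It has a child, because $N[w]\subseteq\Gamma$. That child lies in $U(W)\setminus\Omega$. So $W$ is not a stopping set of $S\cup D\subseteq\Omega$, and $D$ is a screen. ∎

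### C.2. Lattices

We first remove the wraparound. Group the vertices of a set $W$ with $|W|\le k$ into clusters, linking two vertices when their stars meet. Then $U(W)$ is the union of the sets $U(W')$ over the clusters $W'$. Each cluster has diameter at most $2r(k-1)$, so it lifts to $\mathbb Z^\nu$.

Order $\mathbb Z^\nu$ lexicographically, and let $\beta=\max K>0$. For each finite nonempty $W\subseteq\mathbb Z^\nu$,
$$\max W+\beta\in U(W),\qquad\min W-\beta\in U(W).\tag{14}$$
In particular, the stars of any stopping set of $A$ lie within distance $2rk$ of $A$. So do the stars of a cluster meeting $A$, and the sets produced from $A$ by the moves below. When $|A|\le d+1$, we can cut the torus along coordinate hyperplanes at distance more than $4rk$ from $A$. We may therefore argue in $\mathbb Z^\nu$.

*Condition (A.2).* If $U(W)\subseteq N(i)$, then (14) gives $\max W\le i\le\min W$. So $W=\{i\}$, which is impossible because $i\in U(\{i\})$.

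Next, each vertex of the polytope $\operatorname{conv}W+\operatorname{conv}K$ has a unique representation as a sum, so it lies in $U(W)$. There are at least three such vertices, since $K$ is not on a line. Hence pairs have no stopping sets.

*Condition (A.3).* Let $l=\min S$. Repeatedly take the smallest vertex $j$ of the current set that lies in $Q$, and make the move $(j+\beta,j)$. All vertices that this move adds exceed $j$. So there are at most $|Q|$ moves, and all centers exceed $l$. The final set $D$ avoids $Q$, and every vertex of $S\cup D$ is at least $l$.

If a cluster $W'$ contains $l$, then $\min W'-\beta$ lies in $U(W')$ and is smaller than $l$. So no stopping set of $S\cup D$ contains $l$. ∎

## Appendix D. Proof of Theorem 3

Use spins $\pm1$ and $d=2\nu$. Let $\mu$ have all couplings equal to $1$. Let $\mu'$ be the same, except for coupling $2$ on one edge $oo'$. Let $R$ be the box of radius $r$ around $o$. Let $\zeta$ and $\zeta'$ be the corresponding Ising models on $R$ with free boundary, extended by $+1$ outside $R$. Give all four a common external field, depending only on $\nu$, so large that each spin equals $-1$ with conditional probability at most $1/(4d)$.

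In the first model, $X\sim\mu$ and $\xi\sim\zeta'$. In the second, $X\sim\mu'$ and $\xi\sim\zeta$. In both, $\xi$ is independent of $X$, the observations are $Y_i=\xi_iX_i$, and $G_R$ is the clique on $R$.

The second Griffiths inequality (Friedli & Velenik, 2017, Chapter 3) gives
$$\mathbb E\prod_{i\in B}\xi_i\ge\prod_{i\in B}\mathbb E\xi_i\ge2^{-|B|}.$$
Expanding in characters gives $\|T_A^{-1}\|\le3^{|A|}$. So (A.5) holds with $\Lambda=\Lambda(\nu)$. The graph conditions hold by Proposition 1b) and (A.4)(b).

Let $\mathcal K$ be the connected component of $o$ in $\{o,o'\}\cup\{i:Y_i=-1\}$. Call $Y$ *good* if $N[\mathcal K]\subseteq R$. For good $Y$, exchange $X$ and $\xi$ on $\mathcal K$. This is an involution that preserves $Y$. Since $X=\xi$ on $\partial\mathcal K$, it carries the unnormalized weight of $(X,\xi)$ in the first model to the same weight in the second. Hence the two laws of $Y$ agree conditional on being good.

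If $Y$ is not good, then $Y=-1$ along a self-avoiding path of $r-1$ vertices that starts next to $o$ or $o'$. There are at most $2d^{r-1}$ such paths. In either model, $Y_i=-1$ has probability at most $1/(2d)$ given $(X,\xi)$ at all other sites. So $Y$ fails to be good with probability at most $2^{2-r}$.

The two laws of $Y$ are therefore within total variation distance $2^{2-r}$. A test with both errors at most $1/3$ requires $n\,2^{2-r}\ge1/3$. ∎
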